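\documentclass[3p]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\def\Tr{\mathrm{Tr}\,}
\def\sgn{\mathrm{sgn}\,}
\def\ii{\mathrm{i}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}

\begin{document}

\title{A term-by-term proof of the complex Ginibre duality with an external source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Grela's duality formula, which expresses the averaged
product of $k$ squared moduli of characteristic polynomials of an $N\times N$
complex Ginibre matrix with a source as a Gaussian integral over $k\times k$
matrices. Once both sides are expanded in permutations $\sigma$ and Wick pairings
$\mu$, the substitution $\sigma\mapsto\sigma\mu$ matches their terms one by one.
The proof holds for all $N$, all $k$ and every source, and uses neither Grassmann
variables nor a differential equation. The same substitution gives the basic
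finite-$N$ integral representations in the other four examples treated by Grela's
diffusion method.
\end{abstract}

\maketitle

\section{Introduction}

Dualities are among the most useful exact tools of Random Matrix Theory. They trade
an average over large matrices for an average over matrices whose size is the number
of characteristic polynomials involved; see \cite{REVIEW} for a survey. The hermitian
theory with a source is developed in \cite{BH,DESROSIERS}, and sourceless complex
matrices are treated in \cite{NK,AV,FR}.

Our subject is the duality obtained by Grela \cite{GRELA} with the diffusion method.
Fix $N,k\geq1$ and $\tau>0$, and write $s=\tau/N$. Let $G$ and $B$ be complex
matrices of sizes $N\times N$ and $k\times k$, with probability densities proportional
to $e^{-\Tr GG^\dagger/s}$ and $e^{-\Tr BB^\dagger/s}$. For
$\mathcal Z=\mathrm{diag}(z_1,\dots,z_k)$ put
\begin{align}
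\label{defD}
	\mathbf D(\mathcal Z,X;A)=\det\begin{pmatrix}
	\mathcal Z\otimes 1_N-1_k\otimes X & -A^\dagger\otimes 1_N\\
	A\otimes 1_N & \mathcal Z^\dagger\otimes 1_N-1_k\otimes X^\dagger
	\end{pmatrix}.
\end{align}
The duality states that, for every complex $N\times N$ source $X_0$ and every complex
$k\times k$ matrix $A$,
\begin{align}
\label{main}
	\av{\mathbf D(\mathcal Z,X_0+G;A)}_G=\av{\mathbf D(\mathcal Z,X_0;A+B)}_B .
\end{align}
At $A=0$ the left side is the average of $\prod_{i=1}^k|\det(z_i-X_0-G)|^2$. These
are Eqs.~(36) and (39) of \cite{GRELA}.

The original derivation writes \eqref{defD} as a Grassmann integral, compares its
Laplacians in $X$ and in $A$, and solves the resulting heat equation. Liu and Zhang
\cite[Theorem 2.4]{LZ} kept the heat equation and replaced the Grassmann integral by
derivatives of determinants and Pfaffians. They also extended the formula, in
particular to real and quaternion matrices. The other standard route to such dualities
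keeps the Grassmann integral and applies a Hubbard--Stratonovich transformation
\cite{BH,NK}. We show that \eqref{main} needs neither device, because its two sides
are the same finite sum written in two different orders.

The ingredients have precedents. Forrester \cite[Sec.~2]{FORRESTER} averaged the
permutation expansion of a single characteristic polynomial of a hermitian or chiral
matrix with a diagonal source, and counted the surviving terms. In the theory of
Gaussian fields, Wick's formula and the antisymmetry of the determinant are used
together to show that a symmetric part of the covariance drops out of an expected
determinant \cite[Secs.~11.6 and 12.3]{AT}. Our exchange rule is a variant of that
observation. That the propagators of dual models run in crossed channels is familiar
from the fermionic derivations \cite{BROWN,GM}. What we add is the direct matching of
terms which proves \eqref{main}.

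The paper is arranged as follows. In Sec.~\ref{method} we prove the exchange rule for
general Gaussian matrices. In Sec.~\ref{relation} we compare it with the diffusion
method. In Sec.~\ref{examples} we apply it to five examples, starting with
\eqref{main}. The complete proof of the duality consists of Sec.~\ref{method}, without
its comments, and Sec.~\ref{ex1}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exchange method}
\label{method}

We call a family of random variables centred Gaussian if its members are complex
linear combinations of finitely many independent real standard normal variables.
Covariances $\av{uv}$ are always taken without complex conjugation. For such a family
$u_1,\dots,u_n$ and constants $m_1,\dots,m_n$, Wick's formula \cite{ISSERLIS} reads
\begin{align}
\label{wick}
	\Big\langle\prod_{p=1}^n(m_p+u_p)\Big\rangle
	=\sum_\mu\ \prod_{p:\,\mu(p)=p}m_p\prod_{(pq)\in\mu}\av{u_pu_q}.
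\end{align}
Here $\mu$ runs over the partial pairings of $\{1,\dots,n\}$. We regard each of them as
a permutation, namely the product of the disjoint transpositions $(pq)$ given by its
pairs. Formula \eqref{wick} is the coefficient of $x_1\cdots x_n$ in the Gaussian
integral
\begin{align}
\label{gen}
	\av{e^{\sum_p x_p(m_p+u_p)}}=e^{\sum_p x_pm_p+\frac12\sum_{p,q}x_px_q\av{u_pu_q}} .
\end{align}

\medskip
\noindent\textbf{Exchange rule.} \emph{Let $U$ and $V$ be centred Gaussian $n\times n$
matrices such that}
\begin{align}
\label{condition}
	\av{V_{pr}V_{qt}}=-\av{U_{pt}U_{qr}}
	\qquad\text{for all rows }p\neq q\text{ and all columns }r,t .
\end{align}
\emph{Then, for every fixed complex $n\times n$ matrix $M$,}
\begin{align}
\label{rule}
	\av{\det(M+U)}=\av{\det(M+V)} .
\end{align}

\noindent\emph{Proof.} Write the determinant as a sum over permutations $\sigma$ and
apply \eqref{wick}. This gives $\av{\det(M+U)}=\sum_\mu\sum_\sigma T_U(\sigma,\mu)$,
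where
\begin{align}
\label{term}
	T_U(\sigma,\mu)=\sgn\sigma\prod_{p:\,\mu(p)=p}M_{p\sigma(p)}
	\prod_{(pq)\in\mu}\av{U_{p\sigma(p)}U_{q\sigma(q)}},
\end{align}
and likewise for $V$. The permutation $\sigma\mu=\sigma\circ\mu$ agrees with $\sigma$
on the unpaired rows and swaps the values $\sigma(p),\sigma(q)$ on each pair $(pq)$.
Every swap changes the sign once. Hence, by \eqref{condition},
\begin{align*}
	T_V(\sigma\mu,\mu)=\sgn\sigma\prod_{p:\,\mu(p)=p}M_{p\sigma(p)}
	\prod_{(pq)\in\mu}\Big(-\av{V_{p\sigma(q)}V_{q\sigma(p)}}\Big)=T_U(\sigma,\mu).
\end{align*}
For fixed $\mu$ the map $\sigma\mapsto\sigma\mu$ is a bijection, so summation gives
\eqref{rule}. \hfill$\square$

\subsection{Comments and summary}

The factors of $M$ are untouched by the substitution. This is why a source costs no
extra work and does not have to be diagonal or normal. Covariances within a single row
play no role, since a term of the determinant takes only one entry from each row. We
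use this in Sec.~\ref{ex4}.

An application has three steps:
\begin{enumerate}
	\item write the quantity to be averaged as one determinant $\det(M+U)$, with all
	the randomness in $U$,
	\item list the nonzero covariances between different rows of $U$,
	\item in each of them exchange the two columns and reverse the sign, and recognize
	the new list as that of a matrix $V$ built from fewer variables.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Relation to the diffusion method}
\label{relation}

The matrix $X_0+G$ has the law at time $\tau$ of the entrywise diffusion started at
$X_0$ with generator $\frac1N\sum_{a,b}\partial_{X_{ab}}\partial_{\bar X_{ab}}$. In the
same way, averaging over $B$ is convolution with the heat kernel in $A$. Denote the
left side of \eqref{main} by $\overline{\mathbf D}_\tau$. Since $\mathbf D$ is a
polynomial in the entries of $A$ and $\bar A$, we may differentiate the right side
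under the integral, and \eqref{main} gives
\begin{align}
\label{heat}
	\partial_\tau\overline{\mathbf D}_\tau
	=\frac1N\sum_{i,j=1}^k\partial_{A_{ij}}\partial_{\bar A_{ij}}\overline{\mathbf D}_\tau .
\end{align}
Thus the reduced diffusion equation \cite[Eq.~(35)]{GRELA} is a corollary of the
duality.

All the proofs mentioned in the Introduction rest on the sign change of a determinant
under an exchange of two columns. In the diffusion proofs this sign gives the equality
of two Laplacians, which is \eqref{main} to first order in $\tau$, or the part of
\eqref{term} with a single pair. The higher orders are then reached by integrating by
parts and solving the initial value problem for \eqref{heat}. In the
Hubbard--Stratonovich approach they are reached by exponentiating a quartic form in a
Grassmann algebra. The substitution $\sigma\mapsto\sigma\mu$ treats any number of pairs
as easily as one, so this second stage disappears.

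%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{examples}

Example 1 completes the proof of \eqref{main}. The others are not needed for it. They
show that the rule also handles the remaining models of \cite{GRELA}.

Examples 2, 3 and 4 concern correlated entries, a product of two matrices and the
real/complex crossover. Each requires only a list of covariances.

Example 5 is a ratio of determinants for hermitian matrices. Its denominator is first
represented by an ordinary Gaussian integral.

\subsection{Duality formula for complex Ginibre matrices}
\label{ex1}

At no extra cost we let $B$ be rectangular, of size $l\times k$, with the same form of
density. Take
\begin{align}
\label{UV}
	U=\begin{pmatrix}-1_k\otimes G&0\\0&-1_l\otimes G^\dagger\end{pmatrix},\qquad
	V=\begin{pmatrix}0&-B^\dagger\otimes 1_N\\B\otimes 1_N&0\end{pmatrix}.
\end{align}
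Label the first $kN$ rows and columns by $ia$ and the last $lN$ by $j'a$, where
$1\le i\le k$, $1\le j\le l$ and $1\le a\le N$. The prime only marks the second group.
An entry of $G$ or $B$ has nonzero covariance only with its own conjugate, and that
covariance is $s$. Up to the order of the two factors, the nonzero covariances of $U$
and $V$ are therefore exactly
\begin{align}
\label{list}
	\av{U_{ia,\,ib}\,U_{j'b,\,j'a}}=\av{|G_{ab}|^2}=s,\qquad
	\av{V_{ia,\,j'a}\,V_{j'b,\,ib}}=-\av{|B_{ji}|^2}=-s,
\end{align}
with $i,j,a,b$ arbitrary. The two lists have the same rows, exchanged columns and
opposite signs. This is condition \eqref{condition}, and so
\begin{align}
\label{general}
	\av{\det\left[M-\begin{pmatrix}1_k\otimes G&0\\0&1_l\otimes G^\dagger\end{pmatrix}\right]}_G
	=\av{\det\left[M+\begin{pmatrix}0&-B^\dagger\otimes 1_N\\B\otimes 1_N&0\end{pmatrix}\right]}_B
\end{align}
for every complex square matrix $M$ of size $(k+l)N$. Taking $l=k$, and for $M$ the
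block matrix in \eqref{defD} at $X=X_0$, proves \eqref{main}. \hfill$\square$

\subsection{Correlated complex Ginibre matrices}
\label{ex2}

Let $\Gamma$ and $\Omega$ be positive definite hermitian $N\times N$ matrices. In
\eqref{UV} replace $G$ by $\Gamma^{-1}G\Omega^{-1}$, $B^\dagger\otimes1_N$ by
$B^\dagger\otimes\Gamma^{-2}$, and $B\otimes1_N$ by $B\otimes\Omega^{-2}$. The lists
\eqref{list} become
\begin{align}
	\av{U_{ia,\,ib}\,U_{j'd,\,j'c}}=s\,(\Gamma^{-2})_{ac}(\Omega^{-2})_{db}
	=-\av{V_{ia,\,j'c}\,V_{j'd,\,ib}},
\end{align}
so \eqref{general} remains true after these replacements. Since $M$ is arbitrary, this
contains the complex case of \cite[Theorem 2.4]{LZ}. For $k=l=1$ the matrix $B$ is a
single complex variable $w$. With $Y=z-\Gamma^{-1}X_0\Omega^{-1}$ and
$M=\mathrm{diag}(Y,Y^\dagger)$ we obtain
\begin{align}
	\av{\big|\det\big(z-\Gamma^{-1}(X_0+G)\Omega^{-1}\big)\big|^2}
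	=\frac1{\pi s}\int d^2w\,e^{-|w|^2/s}
	\det\begin{pmatrix}Y&-\bar w\,\Gamma^{-2}\\ w\,\Omega^{-2}&Y^\dagger\end{pmatrix},
\end{align}
which is \cite[Eq.~(48)]{GRELA}. Sourceless averages of this kind go back to \cite{FR}.

\subsection{Product of two complex Ginibre matrices}
\label{ex3}

We use the linearization of \cite{GRELA}, with blocks of size $N$:
\begin{align}
\label{lin}
	\mathbf F(X_1,X_2;v,w)=\det\begin{pmatrix}
	z&-\bar w&0&X_1\\ v&\bar z&X_2^\dagger&0\\ 0&X_1^\dagger&1&w\\ X_2&0&-\bar v&1
	\end{pmatrix}.
\end{align}
At $v=w=0$ the block indices $1,4$ decouple from $2,3$, and
$\mathbf F=|\det(z-X_1X_2)|^2$. Let $M$ be the matrix in \eqref{lin} at $v=w=0$, with
fixed sources $X_1,X_2$. Let $U$ be its increment when independent copies $G_1,G_2$ of
$G$ are added to $X_1,X_2$. Let $V$ be its increment when $v,w$ are made independent
complex variables, each with density $e^{-|\cdot|^2/s}/\pi s$. Label rows and columns
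by the block followed by the position within it. The nonzero covariances are
\begin{align*}
	\av{U_{1a,\,4b}\,U_{3b,\,2a}}&=s=-\av{V_{1a,\,2a}\,V_{3b,\,4b}}
	&&\text{from $G_1$ and $w$},\\
	\av{U_{4a,\,1b}\,U_{2b,\,3a}}&=s=-\av{V_{4a,\,3a}\,V_{2b,\,1b}}
	&&\text{from $G_2$ and $v$}.
\end{align*}
The exchange rule gives \cite[Eq.~(58)]{GRELA}:
\begin{align}
	\av{\big|\det\big(z-(X_1+G_1)(X_2+G_2)\big)\big|^2}_{G_1,G_2}
	=\av{\mathbf F(X_1,X_2;v,w)}_{v,w}.
\end{align}
For $X_1=X_2=0$ we have $\mathbf F=(|z|^2+v\bar w)^N(1+\bar vw)^N$. Since
$\av{|v|^{2m}}=\av{|w|^{2m}}=m!\,s^m$, the average is then
$\sum_{m=0}^N\big(N!/(N-m)!\big)^2s^{2m}|z|^{2(N-m)}$.

\subsection{Crossover between real and complex Ginibre matrices}
\label{ex4}

Let $0\le\alpha\le1$, and let $G^{(\alpha)}$ have entries $x_{ab}+\ii\alpha y_{ab}$,
where all $x_{ab},y_{ab}$ are independent centred real normal variables of variance
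$s/2$. Use \eqref{UV} with $k=l=1$ and with $G^{(\alpha)}$ in place of $G$. An entry may
now have nonzero covariance with itself. However, each entry and each conjugate entry
occupies just one position of $U$, so these covariances do not connect different rows.
Between different rows the list is still \eqref{list}, with $s$ replaced by
$s_\alpha=s(1+\alpha^2)/2$.

The rule therefore applies with a scalar $B$ satisfying $\av{|B|^2}=s_\alpha$. For
$Y=z-X_0$ and $M=\mathrm{diag}(Y,Y^\dagger)$ we have $\det(M+V)=\det(YY^\dagger+|B|^2)$.
Polar coordinates give
\begin{align}
	\av{\big|\det\big(z-X_0-G^{(\alpha)}\big)\big|^2}
	=\frac2{s_\alpha}\int_0^\infty dr\,r\,e^{-r^2/s_\alpha}\det(YY^\dagger+r^2).
\end{align}
This is \cite[Eq.~(68)]{GRELA}, except that the prefactor $2N/\tau$ printed there must
be multiplied by $2/(1+\alpha^2)$, as the coefficient of $|z|^{2N}$ confirms.

\subsection{Ratio of determinants for complex hermitian matrices}
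\label{ex5}

Let $H=H_0+W$, where $H_0$ is a fixed hermitian $N\times N$ matrix and $W$ is hermitian
with density proportional to $e^{-\Tr W^2/2s}$. By unitary invariance we may take
$H_0=\mathrm{diag}(h_1,\dots,h_N)$. Let $g,g'$ be independent centred real normal
variables of variance $s$. Since $\av{W_{pr}W_{qt}}=s\,\delta_{pt}\delta_{qr}$, the pair
$U=-W$, $V=\ii g\,1_N$ satisfies \eqref{condition}. Thus for every $M$
\begin{align}
\label{gue}
	\av{\det(M-W)}=\av{\det(M+\ii g)} .
\end{align}
For $\mathrm{Im}\,w>0$ we have
$\det(w-H)^{-1}=(\ii\pi)^{-N}\int_{\mathbb C^N}d\phi\,e^{\ii\phi^\dagger(w-H)\phi}$.
The integrand has modulus $e^{-|\phi|^2\mathrm{Im}\,w}$, which justifies the changes in
the order of integration below.

Put $L=-\ii\phi^\dagger W\phi$, so that $\av{L^2}=-s|\phi|^4$ and
$\av{LW}=-\ii s\phi\phi^\dagger$. By \eqref{gen},
$\av{e^Lf(W)}=e^{\av{L^2}/2}\av{f(W+\av{LW})}$ for every polynomial $f$ in the entries
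of $W$. We combine this with $e^{-s|\phi|^4/2}=\langle e^{\ii g'|\phi|^2}\rangle$ and
with \eqref{gue} at $M=z-H_0+\ii s\phi\phi^\dagger$, and find
\begin{align*}
	\av{\frac{\det(z-H)}{\det(w-H)}}
	=\av{\int\frac{d\phi}{(\ii\pi)^N}\,e^{\ii\sum_a(w+g'-h_a)|\phi_a|^2}
	\det\big(z+\ii g-H_0+\ii s\phi\phi^\dagger\big)}_{g,g'} .
\end{align*}
As $\phi\phi^\dagger$ has rank at most one, the last determinant equals
\begin{align*}
	\prod_b(z+\ii g-h_b)+\ii s\sum_a|\phi_a|^2\prod_{b\neq a}(z+\ii g-h_b).
\end{align*}
The integral of the exponential alone is $\prod_b(w+g'-h_b)^{-1}$, and inserting
$|\phi_a|^2$ multiplies it by $\ii/(w+g'-h_a)$. We arrive at
\begin{align}
\label{ratio}
	\av{\frac{\det(z-H)}{\det(w-H)}}&=\Pi(z)\Theta(w)-s\sum_{a=1}^N\Pi_a(z)\Theta_a(w),\\
	\Pi(z)=\Big\langle\prod_b(z+\ii g-h_b)\Big\rangle,&\qquad
	\Theta(w)=\Big\langle\prod_b\frac1{w+g'-h_b}\Big\rangle, \nonumber
\end{align}
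where the factor $b=a$ is omitted in $\Pi_a$ and squared in $\Theta_a$. Complex
conjugation, together with $g\mapsto-g$, extends \eqref{ratio} to $\mathrm{Im}\,w<0$.
This is \cite[Eq.~(27)]{GRELA}, with the contour for $\Theta$ running horizontally
through $w$. For earlier work on such ratios see \cite{FS} when $H_0=0$, and \cite{DF}
for the relation to multiple orthogonal polynomials.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

The complex Ginibre duality with a source follows from Wick's formula, one change of
summation variable and the comparison \eqref{list}. Neither side has to be evaluated.
The argument never looks at the deterministic part of the matrix, so it proves the more
general identity \eqref{general} with the same effort.

The other four examples reduce to the same rule. All our statements are exact
identities at finite $N$. We have not treated the large-$N$ crossover asymptotics of
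\cite{GRELA} or the real and quaternion Pfaffian dualities of \cite{LZ}.

\end{document}
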